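\documentclass{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage{algorithm}

\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}

\title{The $\Theta(\sqrt d)$ event complexity of straight-line PDMP samplers with controlled speed on log-concave targets: a worst-case lower bound and a non-local sampler that attains it}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A Piecewise Deterministic Markov Process (PDMP) sampler has the target as its law at every instant. Chevallier showed that this costs $\Omega(\sqrt d)$ events per independent sample when the target, the auxiliary law and the flow all factorize. We determine the cost without factorization, in the worst case over all log-concave targets on $\R^d$. For straight-line samplers whose velocity satisfies $\E\|V\|^2\le\Lambda(\E\|V\|)^2$, with $\Lambda$ a large enough constant, it is $\Theta(\sqrt d)$. The lower bound allows any auxiliary law, event rate and jump kernel, and also motion in any fixed continuous force field. Our main result is the upper bound: every log-concave target admits an exactly invariant straight-line PDMP that returns an exactly independent sample every $\mathcal O(\sqrt d)$ events. The constant does not depend on smoothness, conditioning or isoperimetry. The jumps of this process use an optimal transport map, so the bound concerns events and not running time. Non-local information is needed: under mild conditions on the flow, samplers with a local auxiliary law require $\Omega(d)$ events on a cube.
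\end{abstract}

\section{Introduction}

Piecewise Deterministic Markov Process (PDMP) samplers explore a target $\pi$ on $\R^d$ along a continuous path. For the Bouncy Particle Sampler (BPS) \cite{bps} and the Zig-Zag process \cite{zigzag}, the path is a polygon whose corners are the events of the process. A discrete-time Markov chain only has to follow $\pi$ at its iterates. A stationary PDMP has to follow $\pi$ along the whole path.

Chevallier \cite{chevallier} proposed that this requirement is what limits PDMP samplers in high dimension. He proved that $\Omega(\sqrt d)$ events per independent sample are needed when the target is i.i.d.\ and the auxiliary law and the flow factorize in the same way, and he conjectured that the barrier is much more general. The conjecture suggests two questions. Does continuous-time invariance force $\sqrt d$ events when the sampler has no product structure? And can it force more, on targets with dependent coordinates, hard constraints or a large condition number?

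In this work, we answer both questions for straight-line samplers on log-concave targets. Consider samplers whose stationary velocity satisfies $\E\|V\|^2\le\Lambda(\E\|V\|)^2$. For every $\Lambda$ above a universal constant, the optimal number $\mathcal C_d(\Lambda)$ of events per independent sample, on the hardest log-concave target, satisfies
\begin{equation}\label{eq:intro}
\frac1{72}\sqrt{\frac d{\log\Lambda}}\;\le\;\mathcal C_d(\Lambda)\;\le\;3+3\sqrt{\frac d{\log\Lambda}}.
\end{equation}
For constant $\Lambda$ the answer is $\Theta(\sqrt d)$. The upper bound also shows that some restriction on the speed is necessary: a particle that may move exponentially fast can imitate jumps, and the barrier disappears.

The lower bound is short and comes from the Euclidean ball. The substance of \eqref{eq:intro} is that no log-concave target is harder than the ball. We join two independent samples by a polygon with $\mathcal O(\sqrt d)$ sides, obtained by transporting a Gaussian rotation to $\pi$, and we prove two estimates. Every point of the polygon has a density at most a constant times $\pi$. The mean square length of the polygon is at most twice the mean square distance between its endpoints. A pause at each sample then makes the invariance exact.

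The result measures the cost of the invariance constraint, with events counted as in \cite{chevallier}. It is not a bound on computation, because the jump kernel evaluates the transport map. We show that samplers whose auxiliary law only sees the derivatives of $\log\pi$ at the current point need $\Omega(d)$ events on a cube, under mild conditions on the flow. Our lower bounds use convex bodies, and we do not address the conjecture of \cite{chevallier} for smooth i.i.d.\ targets.

Section~\ref{sec:previous} recalls related work and the facts that we use. Section~\ref{sec:lower} defines the model, states the main theorem and proves the lower bounds. Section~\ref{sec:sampler} constructs the sampler. Section~\ref{sec:lines} gives a consequence in convex geometry, and Section~\ref{sec:discussion} discusses what remains open.

\section{Previous work}\label{sec:previous}

Readers interested only in the lower bounds can go directly to Section~\ref{sec:lower}. Throughout, a log-concave target is a probability density $\pi=e^{-U}$ with $U:\R^d\to\R\cup\{+\infty\}$ convex. We identify measures with their densities and write $\gamma$ for the standard Gaussian. The norm $\|\cdot\|$ is Euclidean, and $\|\cdot\|_F^2$ is the sum of the squared entries of a matrix or tensor.

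\subsection{Complexity of PDMP samplers}

A PDMP \cite{davis} follows a vector field $\phi$ between events. Events occur at a state-dependent rate $\lambda$ or when the state reaches a boundary, and the state is then redrawn from a kernel $Q$. A PDMP sampler lives on $\R^d\times\mathcal Z$ and has an invariant law $\mu(dx,dz)=\pi(dx)\rho(dz\mid x)$.

The closest result to ours is the lower bound of \cite{chevallier}. It applies the central limit theorem to $\operatorname{div}(\phi\mu)/\mu$, which factorization turns into a sum of independent terms. Scaling limits for BPS give $\sqrt d$ events for a single coordinate \cite{dpbd} and $d$ events for the log-density \cite{bkr}, on Gaussian or weakly dependent targets.

For smooth strongly log-concave targets with condition number $\kappa$, explicit convergence rates are given in \cite{luwang}, and BPS can be run with $\widetilde{\mathcal O}(d\sqrt\kappa)$ gradient queries \cite{luluo}. The proximal BPS, which uses curved paths, needs $\widetilde{\mathcal O}(\sqrt\kappa\,d^{1/4})$ queries from a warm start \cite{proxbps}. These query bounds are algorithmic, whereas ours is not. On the other hand, they grow with $\kappa$ and do not apply to convex bodies. We know of no earlier $\mathcal O(\sqrt d)$ event bound that is uniform over log-concave targets.

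\subsection{Optimal transport to log-concave targets}\label{sec:ot}

We call $\pi=e^{-U}$ \emph{regular} if $U$ is smooth and $\alpha I\preceq\nabla^2U\preceq\beta I$ for some $0<\alpha\le\beta<\infty$. We use four known facts.
\begin{enumerate}
\item[(F1)] For every log-concave target there is a convex function $\psi$ such that the \emph{Brenier map} $F=\nabla\psi$ pushes $\gamma$ to $\pi$. There is a Borel map $F^{-1}$ with $F^{-1}(F(g))=g$ for almost every $g$ \cite{brenier,villani}.
\item[(F2)] If $\pi$ is regular, then $\psi$ is smooth \cite{caff92,cef}, and $H=\nabla^2\psi$ satisfies $\beta^{-1/2}I\preceq H\preceq\alpha^{-1/2}I$ \cite{caff00,chewipool}. The Monge--Amp\`ere equation holds everywhere:
\begin{equation}\label{eq:ma}
\pi(F(g))\det H(g)=\gamma(g).
\end{equation}
\item[(F3)] If $\pi_j\to\pi$ weakly and the second moments converge, then the Brenier maps converge in $\gamma$-probability \cite[Corollary 5.23]{villani}.
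\item[(F4)] There is a universal constant $C_B$ such that $\E\|W\|^2\le C_B(\E\|W\|)^2$ for every log-concave random vector $W$ \cite{borell}.
\end{enumerate}

Our two estimates adapt existing methods. The density bound uses the concavity of $\log\det$ as in McCann's displacement convexity \cite{mccann}. Rioul \cite{rioul} combined this concavity with a Gaussian rotation to prove the entropy power inequality, and Aras and Courtade \cite{aras} proved related entropy bounds for sums of dependent vectors. Exact invariance requires a pointwise bound, valid along a whole segment. The length bound uses the diffusion operator attached to \eqref{eq:ma}, in the manner of Kolesnikov and Klartag \cite{kolesnikov,klartagmoment,kk}. Kolesnikov \cite{kolesnikov} bounded the same Sobolev norm for uniformly log-concave targets, and computations of this kind for moment maps have been used to study thin-shell estimates.

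\subsection{Long lines in large sets}

Elboim and Klartag \cite{ek} studied the length in which a set of large measure must meet some line. For subsets of measure $1/2$, they found order $d^{1/4}$ in the unit cube and order $1$ in the Euclidean ball of volume one. They also treated product measures and $\ell_p$ balls. The obstruction in the ball is a thin spherical shell, and our lower bound rests on the same obstruction. In Section~\ref{sec:lines} we show that order $1$ is attained for every isotropic log-concave measure.

\section{Complexity lower bound on log-concave targets}\label{sec:lower}

Let $(X_t,Z_t)$ be a PDMP on $\R^d\times\mathcal Z$, and let $V_t=\phi_x(X_t,Z_t)$ be the velocity of its position. Let $N(t)<\infty$ be the number of events in $(0,t]$, boundary events included. A \emph{flight} is the path of $X$ between two consecutive events. We write $D=\E\|X-Y\|$, where $X$ and $Y$ are independent with law $\pi$. The first two assumptions follow \cite{chevallier}.

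\begin{assumption}[Invariance and ergodicity]\label{as:inv}
Started from $\mu$, the process and its event times are stationary and ergodic, and $X_t\sim\pi$. Events do not move the position.
\end{assumption}

\begin{assumption}[Sampling times]\label{as:times}
The sampler comes with random times $0\le t_1<t_2<\cdots$ tending to infinity, such that almost surely
\[
\frac1m\sum_{k=1}^{m-1}\|X_{t_{k+1}}-X_{t_k}\|\longrightarrow D.
\]
\end{assumption}

Assumption~\ref{as:times} holds when the $X_{t_k}$ are i.i.d.\ with law $\pi$, and it is much weaker. The \emph{complexity} of the sampler is
\[
C=\liminf_{m\to\infty}\frac{N(t_m)}m .
\]
All our bounds on $C$ hold almost surely. We replace the factorization hypothesis of \cite{chevallier} by the next two assumptions.

\begin{assumption}[Target-independent flights]\label{as:flow}
A continuous field $a:\R^d\to\R^d$ is fixed before the target. Up to a nondecreasing change of time, each flight is a line segment or an arc of a solution of $\ddot x=a(x)$.
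\end{assumption}

We speak of a \emph{straight-line sampler} when all flights are segments, possibly reduced to a point. A linear field $a$ gives the Boomerang sampler \cite{boomerang} with a fixed reference Gaussian.

\begin{assumption}[Controlled speed]\label{as:speed}
For a given $\Lambda\ge1$,
\[
0<\E_\mu\|V\|^2\le\Lambda\,(\E_\mu\|V\|)^2<\infty .
\]
\end{assumption}

Zig-Zag and unit-speed BPS have $\Lambda=1$. In the factorized setting of \cite{chevallier}, the inequality $\|V\|\ge\|V\|_1/\sqrt d$ gives Assumption~\ref{as:speed} with a constant independent of $d$. We place no other restriction on $\mathcal Z$, $\rho$, $\lambda$ or $Q$.

\subsection{Preliminary results}

\begin{proposition}[Short flights in a large set]\label{prop:set}
Let a sampler satisfy Assumptions \ref{as:inv}, \ref{as:times} and \ref{as:speed}. Suppose that $\pi(S)\ge1-1/(4\Lambda)$, and that each flight covers a length at most $\ell$ inside $S$. Then $C\ge D/(2\ell)$.
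\end{proposition}

\begin{proof}
By the Cauchy--Schwarz inequality,
\[
\E_\mu\big[\|V\|\mathbf 1_{X\notin S}\big]\le\Big(\frac{\E_\mu\|V\|^2}{4\Lambda}\Big)^{1/2}\le\frac12\E_\mu\|V\|.
\]
Let $L(t)$ be the length travelled up to time $t$, and $L_S(t)$ the part of it inside $S$. The ergodic theorem gives $\lim L_S(t)/L(t)\ge1/2$. Assumption~\ref{as:times} gives $\liminf L(t_m)/m\ge D$. Finally, $L_S(t)\le\ell\,(N(t)+1)$.
\end{proof}

\begin{lemma}[Flights in a ball]\label{lem:ball}
For every continuous field $a$ there is a closed ball, of some radius $R$, with the following property. Let $\pi$ be its uniform law and let $\eta\ge1/d$. There is a set $S$ with $\pi(S)\ge1-3e^{-\eta d/2}$ such that every flight allowed by Assumption~\ref{as:flow} and contained in the ball covers a length at most $9R\sqrt\eta$ inside $S$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:ball}. For segments, the shell of relative width about $\eta$ is enough.
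\end{proof}

\subsection{Main theorem}

Fix the field $a$. Let $\mathcal C_d(\Lambda)$ be the supremum, over log-concave targets on $\R^d$, of the infimum of the numbers $c$ such that some sampler satisfying Assumptions \ref{as:inv}--\ref{as:speed} has $C\le c$ almost surely.

\begin{theorem}[Complexity on log-concave targets]\label{th:main}
There is a universal constant $\Lambda_0$ such that, for every $d\ge1$, every continuous $a$ and every $\Lambda\ge\Lambda_0$,
\[
\frac1{72}\sqrt{\frac d{\log\Lambda}}\;\le\;\mathcal C_d(\Lambda)\;\le\;3+3\sqrt{\frac d{\log\Lambda}}.
\]
The lower bound holds for the uniform law on a ball. The upper bound is achieved by a straight-line sampler whose flow and auxiliary space depend only on $d$ and $\Lambda$, and whose samples are exactly i.i.d.
\end{theorem}

\begin{proof}[Proof of the lower bound]
We take $\Lambda_0\ge12$. Apply Lemma~\ref{lem:ball} with $\eta=4\log\Lambda/d$. Then $\pi(S^c)\le3\Lambda^{-2}\le1/(4\Lambda)$. The stationary path lies in the ball at all rational times, hence at all times. By Jensen's inequality,
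\[
D\ge\E\|X-\E Y\|=\frac{Rd}{d+1}\ge\frac R2 .
\]
Proposition~\ref{prop:set} gives $C\ge1/(36\sqrt\eta)$, which is the claim.
\end{proof}

The upper bound is proved in Section~\ref{sec:sampler}. A sampler with $\Lambda<\Lambda_0$ also satisfies Assumption~\ref{as:speed} with $\Lambda_0$, so the $\Omega(\sqrt d)$ bound covers constant-speed samplers too.

\subsection{Local samplers}

Suppose that $\rho(\cdot\mid x)$ is a function of the derivatives of $\log\pi$ at $x$, of order one and higher. These derivatives vanish inside a convex body. For every uniform target, the invariant law is then $\pi\otimes\rho_0$, with the same $\rho_0$. Such samplers cannot reach the upper bound of Theorem~\ref{th:main}, even with flows outside Assumption~\ref{as:flow}.

\begin{proposition}[Local samplers on a cube]\label{prop:local}
Fix a continuous vector field $\phi$ and a law $\rho_0$. Suppose that some point $x_0$ has a neighbourhood $O$ with
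\[
\E_{\rho_0}\sup_{x\in O}\|\phi_x(x,Z)\|<\infty,\qquad \E_{\rho_0}\|\phi_x(x_0,Z)\|>0 .
\]
Let $\pi$ be uniform on a small enough axis-parallel cube centred at $x_0$. Every sampler with flow $\phi$ and invariant law $\pi\otimes\rho_0$ that satisfies Assumptions \ref{as:inv} and \ref{as:times} has $C\ge d/10$.
\end{proposition}

\begin{proof}
See Appendix~\ref{app:local}. The proof is the boundary version of the flux argument of \cite{chevallier}.
\end{proof}

\section{A PDMP sampler attaining the $\sqrt d$ bound}\label{sec:sampler}

Fix a log-concave target $\pi$ with Brenier map $F$, and let $\sigma^2$ be the trace of its covariance. Section~\ref{sec:polygon} builds a polygon between two independent samples. Section~\ref{sec:dynamics} turns it into a PDMP, and Section~\ref{sec:analysis} analyses that process.

\subsection{The transported polygon}\label{sec:polygon}

Let $n\ge2$ be an integer, and let $h$ be the $n$-th part of a right angle. For independent $G,W\sim\gamma$, set
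\[
G_t=G\cos t+W\sin t,\qquad Y_k=F(G_{kh}),\quad k=0,\dots,n .
\]
For each $t$, the vectors $G_t$ and $\dot G_t$ are independent standard Gaussians. Hence every vertex $Y_k$ has law $\pi$, and all the sides $(Y_{k-1},Y_k)$ have the same law. The endpoints $Y_0=F(G)$ and $Y_n=F(W)$ are independent.

Points inside a side do not have law $\pi$. The first estimate bounds their density everywhere.

\begin{proposition}[Density along the polygon]\label{prop:density}
Let $K=\exp(4d/n^2)$. For every $u\in[0,1]$ and every measurable $f\ge0$,
\[
\E f\big((1-u)Y_0+uY_1\big)\le K\int f\,d\pi .
\]
\end{proposition}

\begin{proof}
We assume that $\pi$ is regular. Appendix~\ref{app:limit} removes this assumption.

By the intermediate value theorem, there is $\theta\in[0,h]$ such that
\begin{equation}\label{eq:theta}
(1-u)\sin2\theta=u\sin2(h-\theta).
\end{equation}
Let $\zeta=G_\theta$ and $\xi=\dot G_\theta$. Then $G_0=g_0(\zeta)$ and $G_h=g_1(\zeta)$, where
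\[
g_0(z)=z\cos\theta-\xi\sin\theta,\qquad g_1(z)=z\cos(h-\theta)+\xi\sin(h-\theta).
\]
Equation \eqref{eq:theta} cancels the terms in $z\cdot\xi$, so that
\begin{equation}\label{eq:norms}
(1-u)\|g_0(z)\|^2+u\|g_1(z)\|^2=(1-b)\|z\|^2+b\|\xi\|^2,
\end{equation}
with $b=(1-u)\sin^2\theta+u\sin^2(h-\theta)\le\sin^2h$.

Condition on $\xi$, and let $T(z)=(1-u)F(g_0(z))+uF(g_1(z))$. Its Jacobian matrix is symmetric and satisfies
\[
DT\succeq(\cos h)\big[(1-u)H(g_0)+uH(g_1)\big]\succ0 .
\]
In particular, $T$ is injective. We use the concavity of $\log\pi$ and of $\log\det$, then \eqref{eq:ma}, then \eqref{eq:norms}:
\begin{align*}
\pi(T)\det DT&\ge(\cos h)^d\,\big[\pi(F(g_0))\det H(g_0)\big]^{1-u}\big[\pi(F(g_1))\det H(g_1)\big]^{u}\\
&=(\cos h)^d\,\gamma(g_0)^{1-u}\gamma(g_1)^u\\
&\ge(\cos h)^d\,e^{-b\|\xi\|^2/2}\,\gamma(z).
\end{align*}
The change of variables $x=T(z)$ now gives
\[
\E[f(T(\zeta))\mid\xi]\le(\cos h)^{-d}e^{b\|\xi\|^2/2}\int f\,d\pi .
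\]
Moreover, $\E e^{b\|\xi\|^2/2}=(1-b)^{-d/2}\le(\cos h)^{-d}$. The total factor is therefore at most $(\cos h)^{-2d}=(1+\tan^2h)^d$. The tangent is convex and equals $1$ at half a right angle, so $\tan h\le2/n$. The factor is thus at most $K$.
\end{proof}

The second estimate controls the speed. The Brenier map need not be Lipschitz, but it satisfies a reverse Poincar\'e inequality with a constant that is independent of the dimension.

\begin{lemma}[Energy of the Brenier map]\label{lem:energy}
If $\pi$ is regular, then $\E\|H(G)\|_F^2\le\frac32\sigma^2$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:energy}.
\end{proof}

\begin{proposition}[Length of a side]\label{prop:length}
For every log-concave target,
\[
\E\|Y_1-Y_0\|\ge\frac Dn,\qquad \E\|Y_1-Y_0\|^2\le\frac32h^2\sigma^2\le\frac{3.71\,\sigma^2}{n^2}.
\]
\end{proposition}

\begin{proof}
The first bound is the triangle inequality, since the $n$ sides have the same law and join independent samples. If $\pi$ is regular, then $Y_1-Y_0=\int_0^hH(G_t)\dot G_t\,dt$. By Cauchy--Schwarz and the independence of $G_t$ and $\dot G_t$,
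\[
\E\|Y_1-Y_0\|^2\le h\int_0^h\E\|H(G_t)\dot G_t\|^2\,dt=h^2\,\E\|H(G)\|_F^2 .
\]
Lemma~\ref{lem:energy} gives the second bound. Appendix~\ref{app:limit} extends it to all log-concave targets.
\end{proof}

\subsection{The dynamics}\label{sec:dynamics}

Let $r$ be the density with respect to $\pi$ of $(1-u)Y_0+uY_1$, where $u$ is now independent and uniform on $[0,1]$. By Proposition~\ref{prop:density}, we can choose a Borel version with $0\le r\le K$ everywhere.

A particle that crosses each side in unit time has expected occupation measure $nr\pi$. To correct it, we let the particle pause at each sample $x$ for a mean time $n(2K-r(x))$. The samples have law $\pi$, so the two contributions add up to $2nK\pi$. The pointwise bound on $r$ is what makes the pausing time positive.

The state is $(x,v,s,i)\in\R^d\times\R^d\times[0,1]\times\{0,\dots,n\}$. An index $i\ge1$ is the number of the current side, and $s$ is the time spent on it. The index $i=0$ marks a pause, during which $v=0$ and $s=0$. The vector field is
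\[
\phi(x,v,s,i)=(v,\,0,\,\mathbf 1_{i\ge1},\,0),
\]
and it does not depend on the target. Algorithm~\ref{alg} lists the events. In it, $F$ and $F^{-1}$ are Borel versions defined on all of $\R^d$.

\begin{algorithm}[htbp]
\caption{Events of the transported polygon sampler}\label{alg}
\begin{enumerate}
\item \textbf{Departure.} If $i=0$, an event occurs at rate
\[
\lambda(x)=\frac1{n(2K-r(x))}.
\]
Draw a fresh $W\sim\gamma$. Set $i\leftarrow1$ and
\[
v\leftarrow F\big(F^{-1}(x)\cos h+W\sin h\big)-x .
\]
\item \textbf{Corner.} If $1\le i<n$, an event occurs when $s=1$. Set $s\leftarrow0$, $i\leftarrow i+1$ and
\[
v\leftarrow F\big(2F^{-1}(x)\cos h-F^{-1}(x-v)\big)-x .
\]
\item \textbf{Arrival.} If $i=n$, an event occurs when $s=1$. Output $x$, and set $(v,s,i)\leftarrow(0,0,0)$.
\end{enumerate}
\end{algorithm}

\subsection{Invariance and complexity}\label{sec:analysis}

We call the path from a departure to the next arrival a \emph{trip}.

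\begin{theorem}[The transported polygon sampler]\label{th:sampler}
Let $\pi$ be any log-concave target, let $n\ge2$, and let $K=\exp(4d/n^2)$.
\begin{enumerate}
\item[i)] From every initial state, the endpoints of successive trips are i.i.d.\ with law $\pi$. Consecutive endpoints are $n+1$ events apart.
\item[ii)] The process has a unique invariant law $\mu$ and is ergodic. From every initial state, its law at time $t$ is within $0.99^{\lfloor t/(4nK)\rfloor}$ of $\mu$ in total variation.
\item[iii)] The position marginal of $\mu$ is exactly $\pi$.
\item[iv)] $\E_\mu\|V\|^2\le4C_BK\,(\E_\mu\|V\|)^2$. The mean square length of a trip between two samples is at most twice their mean square distance.
\end{enumerate}
\end{theorem}

\begin{proof}
i) Consider a departure from any point $x$, and put
\[
g_k=F^{-1}(x)\cos kh+W\sin kh .
\]
For $1\le k\le n$ the vector $g_k$ has a density, so $F^{-1}(F(g_k))=g_k$ almost surely. At a corner, the position minus the velocity is the previous vertex. Since $g_{k+1}=2g_k\cos h-g_{k-1}$, induction shows that the trip visits $F(g_1),\dots,F(g_n)$. It ends at $F(g_n)=F(W)$, which has law $\pi$ and is independent of the past before the departure. The trip has one departure, $n-1$ corners and one arrival.

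ii) The departure rate lies between $1/(2nK)$ and $1/(nK)$. From any state, the process reaches a pause within time $n$. With probability at least $1-e^{-1}$, this pause lasts at most $2nK$. The next trip then ends by time $2n+2nK\le4nK$, at a point of law $\pi$ that is independent of the arrival time. Given the point and the time, the process is still paused there at time $4nK$ with probability at least $e^{-4}$. The law at time $4nK$ therefore dominates
\[
(1-e^{-1})e^{-4}\;\pi\otimes\delta_{(0,0,0)}\;\ge\;\tfrac1{100}\,\pi\otimes\delta_{(0,0,0)}.
\]
This is Doeblin's condition, which gives ii).

iii) Call a pause and the trip that follows it a \emph{cycle}. By i), the cycles after the first trip form a stationary $1$-dependent sequence, and each of their trips has the law of the polygon $(Y_0,\dots,Y_n)$. The mean duration of a cycle is
\[
n\int(2K-r)\,d\pi+n=2nK .
\]
For a bounded function of the state, the law of large numbers shows that its time average converges to its expected integral over a cycle, divided by $2nK$. By ii), this limit is its mean under $\mu$. For a function $f$ of the position, we obtain
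\[
\E_\mu f(X)=\frac1{2nK}\Big(n\int f\,(2K-r)\,d\pi+n\int fr\,d\pi\Big)=\int f\,d\pi .
\]

iv) The same formula and monotone convergence give, for $p=1,2$,
\[
\E_\mu\|V\|^p=\frac{\E\|Y_1-Y_0\|^p}{2K}.
\]
The difference of two independent samples is log-concave and has second moment $2\sigma^2$. Hence $2\sigma^2\le C_BD^2$ by (F4). Proposition~\ref{prop:length} now yields
\[
\frac{\E_\mu\|V\|^2}{(\E_\mu\|V\|)^2}\le2K\,\frac{4\sigma^2}{D^2}\le4C_BK .
\]
The mean square length of a trip is at most $n^2\,\E\|Y_1-Y_0\|^2\le4\sigma^2$, which is twice the mean square distance $2\sigma^2$.
\end{proof}

\begin{proof}[Proof of the upper bound in Theorem~\ref{th:main}]
Let $\Lambda_0=\max(12,16C_B^2)$ and
\[
n=\max\Big(2,\Big\lceil\sqrt{8d/\log\Lambda}\,\Big\rceil\Big).
\]
Then $K\le\sqrt\Lambda$, and so $4C_BK\le\Lambda$. Take the ends of the trips as sampling times. By Theorem~\ref{th:sampler}, the sampler satisfies Assumptions \ref{as:inv}--\ref{as:speed}. Its complexity is $n+1\le3+3\sqrt{d/\log\Lambda}$.
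\end{proof}

\begin{remark}[Mixing at fixed times]
In stationarity, a time interval of length $4nK$ contains $2(n+1)$ events on average. By part ii), the $\mathcal O(\sqrt d)$ bound therefore also holds for the stationary event rate multiplied by the worst-case total variation mixing time.
\end{remark}

\begin{remark}[Short pauses]
Let $0<\varepsilon\le1$. Take $n=\lceil2\sqrt{d/\varepsilon}\,\rceil$, and replace $2K$ by $e^{2\varepsilon}$ in the departure rate. The same proof gives an exactly invariant sampler with $n+1$ events per independent sample. It is paused for a fraction $1-e^{-2\varepsilon}\le2\varepsilon$ of the time.
\end{remark}

\section{Long lines for every log-concave measure}\label{sec:lines}

The estimates of Section~\ref{sec:polygon} also give a general lower bound for the problem of Elboim and Klartag \cite{ek}. Recall that a measure is isotropic if it has mean zero and identity covariance.

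\begin{corollary}
For all sufficiently large $d$, the following holds. If $\pi$ is an isotropic log-concave measure on $\R^d$ and $A$ is a Borel set with $\pi(A)\ge1/2$, then some line meets $A$ in a set of length at least $1/600$.
\end{corollary}

\begin{proof}
Take $n=\lceil21\sqrt d\,\rceil$, so that $K\le1.01$. Let $M$ be a uniform point of the segment $[Y_0,Y_1]$. Proposition~\ref{prop:density} gives $\mathbb P(M\notin A)\le0.505$. By Proposition~\ref{prop:length} and Cauchy--Schwarz, the expected length of $[Y_0,Y_1]\cap A$ is
\[
\E\big[\|Y_1-Y_0\|\mathbf 1_{M\in A}\big]\ge\frac{D-\sqrt{3.71\cdot0.505\,d}}n\ge\frac{D-1.37\sqrt d}{22\sqrt d},
\]
provided that the last numerator is positive. Klartag's thin-shell estimate \cite{klartagclt} implies that $\E\|W\|/\sqrt d\to1$ uniformly over isotropic log-concave vectors $W$. Applied to $(X-Y)/\sqrt2$, it gives $D\ge1.41\sqrt d$ for large $d$. The expected length is then at least $1/550$, and the claim follows.
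\end{proof}

The order is optimal, by the example of a shell in the isotropic ball. Up to a universal factor, the ball is thus the worst isotropic log-concave measure for this problem.

\section{Discussion}\label{sec:discussion}

For straight-line samplers with controlled speed, continuous-time invariance costs $\Theta(\sqrt d)$ events per independent sample on the hardest log-concave target. The exponent found in \cite{chevallier} therefore persists without product structure, and even when the sampler knows the target completely. No log-concave target forces a larger cost. In particular, invariance alone cannot force the number of events to grow without bound with the condition number. The linear cost in Proposition~\ref{prop:local} is due to the locality of the auxiliary law.

Three questions remain open. First, our sampler pauses, and we do not know whether $\mathcal O(\sqrt d)$ events suffice at exactly constant speed. Second, Assumption~\ref{as:flow} excludes flows that carry a free acceleration as an auxiliary variable. Such flows can follow a sphere more closely, and we do not know their worst-case complexity. Third, it would be useful to replace the Brenier map by a computable object, such as the gradient of a barrier function of a polytope, while keeping the number of events below linear in $d$.

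\appendix
\section{Deferred Proofs}

\subsection{Proof of Lemma~\ref{lem:ball}}\label{app:ball}

\paragraph{The ball.}
If $a\equiv0$, take any ball and any unit vector $e$. Otherwise, choose $x_0$ with $a(x_0)\ne0$, and put $e=a(x_0)/\|a(x_0)\|$ and $\varepsilon=1/(100d)$. Choose $R$ so small that $\|a(x)-a(x_0)\|\le\varepsilon\|a(x_0)\|$ whenever $\|x-x_0\|\le R$. After a translation and a rescaling of space and time, the ball is the unit ball. When $a\not\equiv0$, the solutions of $\ddot x=a(x)$ inside it then satisfy $\|\ddot x-e\|\le\varepsilon$.

\paragraph{The set.}
Let
\[
S=\{x:\ 1-\eta\le\|x\|^2\le1,\ (x\cdot e)^2\le\eta\}.
\]
The first condition fails with probability $(1-\eta)_+^{d/2}\le e^{-\eta d/2}$. The second fails with probability at most $2e^{-\eta d/2}$, by the standard bound on spherical caps applied to $x/\|x\|$. Hence $\pi(S)\ge1-3e^{-\eta d/2}$.

\paragraph{Segments.}
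Along a line parametrized by arc length $s$, the squared norm has the form $c+(s-s_0)^2$. Therefore
\begin{equation}\label{eq:shell}
\text{a line meets }\{y:\ c'\le\|y\|^2\le c'+w\}\text{ in length at most }2\sqrt w .
\end{equation}
In particular, a segment covers a length at most $2\sqrt\eta$ inside $S$.

\paragraph{Curved flights.}
Lengths do not change under a nondecreasing time change. So consider an arc $x(t)$, $0\le t\le\tau$, in the unit ball, with $\|\ddot x-e\|\le\varepsilon$. Write $x=qe+y$ with $y\perp e$. Since $\ddot q\ge1/2$ and $|q|\le1$,
\[
\frac{\tau^2}{16}\le\frac{q(0)+q(\tau)}2-q(\tau/2)\le2,
\]
and so $\tau\le6$. The convex function $q$ has at most two monotone pieces. Its total variation over the times when $|q|\le\sqrt\eta$ is thus at most $4\sqrt\eta$.

Let $y_0(t)=y(0)+t\dot y(0)$. Since $\|\ddot y\|\le\varepsilon$, both $\sup\|y-y_0\|$ and $\int_0^\tau\|\dot y-\dot y_0\|\,dt$ are at most $18\varepsilon$. When $x\in S$, we have $1-2\eta\le\|y\|^2\le1$. Also $18\varepsilon(2+18\varepsilon)\le\eta$, so at these times $1-3\eta\le\|y_0\|^2\le1+\eta$. By \eqref{eq:shell}, the length covered by $y$ at these times is at most $4\sqrt\eta+18\varepsilon\le5\sqrt\eta$. Adding the contributions of $q$ and $y$ gives $9\sqrt\eta$. \qed

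\subsection{Proof of Proposition~\ref{prop:local}}\label{app:local}

Let $B$ be the cube, $\varepsilon$ its side and $\nu$ its outer normal. Put $w=\E_{\rho_0}\|\phi_x(x_0,Z)\|_1>0$.

\paragraph{Event rate.}
By ergodicity, $N(t)/t$ converges to $\bar\lambda=\E N(1)\in[0,\infty]$. By stationarity, $\bar\lambda t\ge\mathbb P(N(t)\ge1)$.

Fix $z$. If no event occurs in $(0,t]$, the position started from $(x,z)$ is $x+t\phi_x(x,z)+o(t)$, uniformly in $x\in B$. The stationary process never leaves $B$, so an event occurs whenever this point is outside $B$. Let $\delta>0$, and let $y$ range over a compact subset of an open face. For small $t$, all the points at depth less than $t(\phi_x(y,z)\cdot\nu-\delta)_+$ below $y$ lead to an event. We let $t\to0$, use Fatou's lemma in $z$, and then exhaust the faces and let $\delta\to0$. This gives
\[
\bar\lambda\ge\varepsilon^{-d}\int_{\partial B}\E_{\rho_0}\big(\phi_x(y,Z)\cdot\nu\big)_+\,dy .
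\]
Opposite faces contribute the positive and negative parts of one coordinate of $\phi_x$. By dominated convergence, the right side is $(w+o(1))/\varepsilon$ as $\varepsilon\to0$. In the same way, $\E_\mu\|V\|_1=w+o(1)$.

\paragraph{Time per sample.}
We have $D\ge\E\|X-Y\|_1/\sqrt d=\varepsilon\sqrt d/3$. Any two points of $B$ satisfy $\|x-y\|_1\ge\|x-y\|^2/\varepsilon$. By Assumption~\ref{as:times} and Jensen's inequality,
\[
\liminf_{m\to\infty}\frac1m\sum_{k=1}^{m-1}\|X_{t_{k+1}}-X_{t_k}\|_1\ge\frac{D^2}\varepsilon\ge\frac{\varepsilon d}9 .
\]
The sum is at most $\int_0^{t_m}\|V_t\|_1\,dt$. The ergodic theorem therefore gives
\[
\liminf_{m\to\infty}\frac{t_m}m\ge\frac{\varepsilon d}{9\,\E_\mu\|V\|_1}.
\]
Multiplying by $\bar\lambda$, we obtain $C\ge(1-o(1))\,d/9$. This is at least $d/10$ for small $\varepsilon$. \qed

\subsection{Proof of Lemma~\ref{lem:energy}}\label{app:energy}

Subscripts denote partial derivatives, and $\psi^{ij}$ are the entries of $H^{-1}$. Repeated indices are summed, and derivatives of $U$ are evaluated at $F(g)$. Define
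\[
\mathcal Lf=\psi^{ij}f_{ij}-U_if_i .
\]

\paragraph{Differentiating the Monge--Amp\`ere equation.}
Taking the logarithm of \eqref{eq:ma} and differentiating in the $k$-th coordinate $g_k$ gives
\begin{equation}\label{eq:first}
\psi^{ij}\psi_{ijk}-U_i\psi_{ik}=-g_k .
\end{equation}
It follows that $\partial_i\psi^{ij}=-\psi^{ia}\psi_{iab}\psi^{bj}=-U_j+g_b\psi^{bj}$. Hence
\[
\mathcal Lf=\gamma^{-1}\partial_i(\gamma\,\psi^{ij}f_j),
\]
and $\mathcal L$ is symmetric with respect to $\gamma$. Differentiating \eqref{eq:first} in $g_l$ gives
\begin{equation}\label{eq:second}
\mathcal L\psi_{kl}=\psi^{ia}\psi^{jb}\psi_{ijk}\psi_{abl}+(H\,\nabla^2U\,H)_{kl}-\delta_{kl}.
\end{equation}

\paragraph{A pointwise inequality.}
Let $f=\frac13\tr H^3$. The product rule gives
\[
\mathcal Lf=\tr(H^2\,\mathcal LH)+2\psi^{ij}\tr(H\,\partial_iH\,\partial_jH).
\]
At a given point, use an orthonormal basis in which $H$ is diagonal, with entries $\omega_1,\dots,\omega_d>0$. We insert \eqref{eq:second} and drop the term $\tr(H^4\nabla^2U)$, which is nonnegative because $U$ is convex:
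\[
\mathcal Lf\ge\sum_{i,j,k}\psi_{ijk}^2\Big(\frac{\omega_k^2}{\omega_i\omega_j}+2\frac{\omega_j}{\omega_i}\Big)-\|H\|_F^2 .
\]
The tensor $\psi_{ijk}$ is symmetric, so we may average each weight over the three cyclic permutations of $(i,j,k)$. The three values of $\omega_k^2/(\omega_i\omega_j)$ have product $1$, and so do the three values of $\omega_j/\omega_i$. By the arithmetic-geometric mean inequality, both averages are at least $1$. Therefore
\begin{equation}\label{eq:pointwise}
\mathcal Lf\ge3\|\nabla^3\psi\|_F^2-\|H\|_F^2 .
\end{equation}

\paragraph{Integration.}
Let $0\le\chi\le1$ be smooth, compactly supported and equal to $1$ near the origin. Put $\chi_R(g)=\chi(g/R)$. By (F2), $f$ and $H^{-1}$ are bounded and $\nabla U\circ F$ grows at most linearly. Hence
\[
\int\chi_R\,\mathcal Lf\,d\gamma=\int f\,\mathcal L\chi_R\,d\gamma\longrightarrow0\qquad(R\to\infty).
\]
By \eqref{eq:pointwise} and Fatou's lemma, $3\,\E\|\nabla^3\psi(G)\|_F^2\le\E\|H(G)\|_F^2<\infty$. The Gaussian Poincar\'e inequality, applied to each entry of $H$, then gives
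\[
\E\|H(G)\|_F^2\le\|\E H(G)\|_F^2+\tfrac13\,\E\|H(G)\|_F^2 .
\]
Finally, Gaussian integration by parts gives $\E H(G)=\E[(F(G)-\E F(G))\,G^\top]$. The coordinates of $G$ are orthonormal in $L^2(\gamma)$, so Bessel's inequality yields
\[
\|\E H(G)\|_F^2\le\E\|F(G)-\E F(G)\|^2=\sigma^2 .
\]
The last two displays prove the lemma. \qed

\subsection{From regular targets to all log-concave targets}\label{app:limit}

Let $\pi$ be any log-concave target, and define
\[
\pi_j(x)\propto e^{-\|x\|^2/(2j)}\,\big(\pi*\mathcal N(0,I/j)\big)(x).
\]
The convolution is smooth, positive and log-concave. The Hessian of its negative logarithm equals $jI$ minus $j^2$ times a conditional covariance matrix, so it is at most $jI$. Thus $\pi_j$ is regular, with $\alpha=1/j$ and $\beta=j+1/j$.

Write the convolution as the law of $X+G/\sqrt j$ with $X\sim\pi$ independent of $G$. Dominated convergence shows that $\pi_j\to\pi$ weakly and that the first two moments converge. By (F3), the Brenier maps $F_j$ converge to $F$ in $\gamma$-probability. Since $G_0$ and $G_h$ both have law $\gamma$, the pair $(F_j(G_0),F_j(G_h))$ converges to $(Y_0,Y_1)$ in probability.

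The constant $K$ does not depend on $j$. The inequality of Proposition~\ref{prop:density} therefore passes to the limit for bounded continuous $f\ge0$. This is an inequality between finite Borel measures, so it holds for all measurable $f\ge0$. The second bound of Proposition~\ref{prop:length} passes to the limit by Fatou's lemma and the convergence of the covariances. \qed

\end{document}
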